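# THE PRICE OF STEERABILITY IN FEDERATED MULTI-OBJECTIVE PREFERENCE ALIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A preference-conditioned model is trained once and then serves any trade-off among $k$ clients. We determine how large such a model must be, for log-linear policies and up to absolute constants in the exponent. Serving **every** trade-off to accuracy $\varepsilon$ requires $k^{\Theta(\sqrt\kappa\log(1/\varepsilon))}$ shared update directions for large $k$, where $\kappa$ is the condition number. The iteration count of one accelerated training run thus becomes the exponent of the model size. We give the answer for every $k\ge3$, for both the IPO loss and the DPO loss with Gaussian features. The lower bound extends to all architectures and protocols: in dimension $d$, only $O(\log d)$ clients with $\kappa=O(\log^2d)$ can force $\Omega(d^2)$ bits of storage and communication. Serving a **uniformly random** trade-off obeys a different law. For the IPO loss, with no assumption on conditioning, the number of directions is $k^{\Theta(\log^*k+\log(1/\varepsilon))}$ when $k\ge1/\varepsilon$, where $\log^*$ is the iterated logarithm. At fixed accuracy it is $k^{(1+o(1))\log^*k}$.

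## 1 INTRODUCTION

Users of a language model disagree about how to weigh helpfulness, safety and style. Training one model for each weighting is impractical, so recent methods give the weighting to the model as an input (Zhong et al., 2024; Lin et al., 2025).

FedMOPA (Anonymous, n.d.) brings this idea to federated learning, with one objective per client. Its adapter, TriLoRA, produces the update $s\mathbf B\mathbf W(\alpha)\mathbf A$ from a preference vector $\alpha$, and is trained on random draws of $\alpha$. Its claim to recover the Pareto front relies on Zhong et al. (2024), whose Theorem 4.1 assumes that the adapter can represent an optimum for every $\alpha$. This leaves a basic question open: *How much capacity and communication does one model need in order to serve all trade-offs?*

An answer faces three difficulties:

- **Challenge 1: Many Objectives.** When the weight is spread over many clients, each has little influence. It is unclear whether high-order interactions among clients can matter at constant accuracy.
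- **Challenge 2: Arbitrary Architectures.** A lower bound for one adapter says nothing about hypernetworks or other encodings.
- **Challenge 3: Rare Small Weights.** A random preference has weights at about $\log k$ different scales. Without a condition number, the smallest ones can dictate the optimum.

We use one tool for each. **(i) Switches** are resistor networks whose potential identifies the preference vector. **(ii) Random rotation** converts a bound on dimension into a bound on bits. **(iii) Scale shifting** reduces the number of relevant scales from $\Lambda$ to $\mathrm{polylog}\,\Lambda$, at the cost of about one factor of $k$.

Our contributions are as follows:

- We characterize the number of shared directions needed for all preferences (Theorem 1).
- We show that the same quantity governs storage and communication for every architecture (Theorem 2).
- We characterize the number of directions needed for a uniformly random preference, including the leading constant in the exponent at fixed accuracy (Theorem 3).

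## 2 PRELIMINARIES

Throughout, $c,C>0$ denote absolute constants that may change between lines, and $0<\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$. Logarithms are natural, and $\log^*k$ is the number of logarithms needed to bring $k$ to at most $1$. We write $|v|_H^2=v^\top Hv$.

### 2.1 PREFERENCE OPTIMIZATION

A log-linear policy has the form $\pi_\theta(y\mid x)\propto\pi_{\rm base}(y\mid x)e^{\langle\theta,\phi(x,y)\rangle}$ with $\theta\in\mathbb R^d$. We absorb the temperature into $\theta$ and consider two kinds of client.

**IPO clients** (Azar et al., 2024). Let $z$ be the feature vector of the winning response minus that of the losing one. The loss is
$$f_i(\theta)=\tfrac12\mathbb E(\langle\theta,z\rangle-1)^2=\tfrac12|\theta|_{H_i}^2-\langle b_i,\theta\rangle+\tfrac12,$$
where $H_i=\mathbb Ezz^\top$ and $b_i=\mathbb Ez$. The data distribution is arbitrary, so every pair with $H_i\succeq b_ib_i^\top$ occurs.

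**Gaussian DPO clients** (with the loss of Rafailov et al., 2023). The feature difference of two responses is $z\sim N(0,H_i)$. The first response wins with probability $\sigma(\langle\theta_i,z\rangle)$, where $\sigma$ is the logistic function and $|\theta_i|_{H_i}\le1$. For $Z\sim N(0,1)$, put
$$\psi(s)=\mathbb E\log\big(2\cosh(\sqrt sZ/2)\big),\qquad w(s)=2\psi'(s)=\mathbb E\sigma'(\sqrt sZ).$$
By Gaussian integration by parts, the population DPO loss is
$$f_i(\theta)=\psi(|\theta|_{H_i}^2)-\langle b_i,\theta\rangle,\qquad b_i=w(|\theta_i|_{H_i}^2)H_i\theta_i .$$
The function $w$ decreases, and $\sqrt s\,w(s)=\mathbb E[Z\sigma(\sqrt sZ)]$ increases. Also $\sigma'(a)\ge\frac14-\frac{a^2}{16}$, so $w(1)\ge\frac3{16}$. Together with $2\cosh a\ge e^{|a|}$, these facts give
$$4\le 1/w(s)\le\tfrac{16}3(1+\sqrt s),\qquad \psi(s)\ge\sqrt{s/2\pi}.\tag1$$

### 2.2 MULTI-OBJECTIVE OPTIMIZATION

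An *instance* is a list of $k$ clients. For $\alpha$ in the probability simplex $\Delta_{k-1}$, let $F_\alpha=\sum_i\alpha_if_i$. For strictly convex losses, the minimizers of the $F_\alpha$ form the Pareto set.

**Definition 1** (Excess Loss). *The excess loss of $\theta$ at $\alpha$ is $F_\alpha(\theta)-\min F_\alpha$. If it is at most $\varepsilon$, then $\theta$ is $\varepsilon$-optimal for $\alpha$. For a subspace $V$, let $e_V(\alpha)=\min_VF_\alpha-\min F_\alpha$.*

## 3 METHODOLOGY

### 3.1 PROBLEM FORMULATION

An instance is *$\kappa$-conditioned* if $I\preceq H_i\preceq\kappa I$ for all $i$. Our first measure of size counts shared directions and lets their coefficients depend arbitrarily on $\alpha$.

**Definition 2** (Shared Dimension). *$N(k,\kappa,\varepsilon)$ is the least $N$ such that every $\kappa$-conditioned instance, in every dimension, has a subspace $V$ with $\dim V\le N$ and $\max_\alpha e_V(\alpha)\le\varepsilon$. The number $N_{\rm avg}(k,\varepsilon)$ is defined likewise over all IPO instances, with the requirement $\mathbb E\,e_V(\alpha)\le\varepsilon$ for $\alpha$ uniform on $\Delta_{k-1}$.*

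Our second measure places no restriction on the architecture.

**Definition 3** (Scheme). *A $B$-bit scheme encodes an instance in at most $B$ bits. A decoder, fixed in advance, maps these bits and $\alpha$ to a point of $\mathbb R^d$. The two may share randomness. The scheme is $\varepsilon$-accurate if, on each instance, with probability at least $1/2$ the decoded point is $\varepsilon$-optimal for all $\alpha$.*

A stored hypernetwork is a scheme. So is a federated protocol whose server holds no data and serves preferences without further contact with the clients: the encoding is the transcript.

### 3.2 FRAMEWORK

#### 3.2.1 REDUCTION TO LINEAR SYSTEMS

A *system* consists of $k$ matrices $I\preceq H_i\preceq\kappa I$ and a vector $u$ with $|u|\le1$. Put $H(\lambda)=\sum_i\lambda_iH_i$ and $x(\lambda)=H(\lambda)^{-1}u$. Let $W(k,\kappa,\delta)$ be the supremum, over systems, of the least dimension of a subspace within distance $\delta$ of every $x(\lambda)$, $\lambda\in\Delta_{k-1}$. It is nondecreasing in $k$ and $\kappa$ and nonincreasing in $\delta$.

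**Lemma 1** (Transfer). *For either kind of client, each system yields a $\kappa$-conditioned instance with the following property. For every $\lambda$ there are a preference $\alpha$ and a number $t>0$ such that each $\varepsilon$-optimal $\theta$ for $\alpha$ satisfies $|\theta/t-x(\lambda)|\le50\sqrt\varepsilon$. The same $\alpha$ and $t$ work for all rotations of the system.*

In particular, $N(k,\kappa,\varepsilon)\ge W(k,\kappa,100\sqrt\varepsilon)$.

#### 3.2.2 SWITCHES

In a switch, the preference connects a root to one chosen terminal and nearly insulates it from most of the network.

**Definition 4** (Switch). *An $(m,K,N)$-switch is a finite graph with vertex masses $\mu_v>0$ and $m$ families of edge conductances $c_1,\dots,c_m\ge0$. It has a root $o$ and $N$ other vertices called terminals, all of mass $1$. For each $i$, the conductances $c_i$ at any vertex $v$ sum to at most $K\mu_v/2$. Each terminal $s$ has weights $\lambda^s\ge0$ of sum at most $1$, whose energy*
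$$\mathcal D_s(y)=\sum_i\lambda_i^s\sum_{\{v,v'\}}c_i(v,v')(y_v-y_{v'})^2$$
*satisfies two conditions:*

*(S1) Some $y$ has $y_o=1$, $\sum_v\mu_vy_v^2\le5$ and $\mathcal D_s(y)\le1/100$.*

*(S2) Every $y$ has $(y_o-y_s)^2\le\mathcal D_s(y)/100$.*

**Lemma 2** (Amplification). *If an $(m,K,N)$-switch exists, then $W(m\ell+1,K+1,100^{-\ell})\ge(N/10^4)^\ell$ for every integer $\ell\ge1$.*

**Lemma 3** (Two Switches). *For integers $n\ge1$, $m\ge2n$ and $p\ge2$, there exist (a) an $(m,800n^2,\binom mn)$-switch and (b) a $(2n,(2n)^{Cp},p^n)$-switch.*

Switch (a) detects which $n$ clients have positive weight. Its condition number is only $O(n^2)$, which produces the exponent $\sqrt\kappa$. Switch (b) detects the orders of magnitude of the weights.

#### 3.2.3 SCALE SHIFTING

For a random preference, we treat a very small weight as a rare event and keep only the first-order response of the optimum to these events. This creates fluctuations that harm the other clients. We therefore trigger each response by a weight $R$ times larger, and divide the response by $R$. The client's own expected loss is almost unchanged, while the variance of the fluctuations falls by a factor $R$. What remains is a problem of the same form with far fewer scales. Appendix A.5 makes this precise.

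## 4 COMPLEXITY ANALYSIS

**Assumption 1.** *The clients are all IPO clients or all Gaussian DPO clients. Instances are $\kappa$-conditioned, with $k\ge3$ and $\kappa\ge3$.*

Put $L=\log(1/\varepsilon)$, $D=\sqrt\kappa\,L$ and $q=\log\kappa/\log(2+k/L)$. Define
$$\Psi=\begin{cases}D\log(2+k/D),&k\ge D,\\ k\log(2+L/k+q),&k<D.\end{cases}$$

**Theorem 1.** *Under Assumption 1,*
$$e^{c\Psi}\le N(k,\kappa,\varepsilon)\le e^{C\Psi}.$$
*In particular, $N(k,\kappa,\varepsilon)=k^{\Theta(\sqrt\kappa\log(1/\varepsilon))}$ for $k\ge D^2$.*

The cost is therefore at least exponential in the number of clients until that number reaches $D$. Beyond that point it is a polynomial of degree $\Theta(D)$.

**Theorem 2.** *Under Assumption 1, every $\varepsilon$-accurate $B$-bit scheme in dimension $d\ge30$ has*
$$B\ge c\,d\min\{d,e^{c\Psi}\}.$$
*Conversely, an $\varepsilon$-accurate scheme exists with $B=\min\{d\,e^{C\Psi},\,Ckd^2\log(d\kappa/\varepsilon)\}$. A federated protocol computes its encoding with at most $\kappa B$ bits of communication.*

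We next consider the averaged objective $\mathbb E_\alpha F_\alpha(\theta(\alpha))$ used for training, with $\alpha$ uniform.

**Assumption 2.** *The clients are arbitrary IPO clients, with no condition on the $H_i$, and $k\ge1/\varepsilon$.*

**Theorem 3.** *Under Assumption 2,*
$$k^{c(\log^*k+\log(1/\varepsilon))}\le N_{\rm avg}(k,\varepsilon)\le k^{C(\log^*k+\log(1/\varepsilon))}.$$
*For each fixed $\varepsilon\le\varepsilon_0$, as $k\to\infty$,*
$$N_{\rm avg}(k,\varepsilon)=k^{(1+o(1))\log^*k}.$$

Averaging removes both the condition number and the exponential cost. Even so, no polynomial number of directions suffices.

## 5 IMPLICATIONS

**Adapter Rank.** The updates $s\mathbf B\mathbf W(\alpha)\mathbf A$ with an $r\times r$ core span at most $r^2$ dimensions, however $\mathbf W(\alpha)$ is computed. In the worst case, serving all preferences therefore requires $r\ge e^{c\Psi}$.

**Affine Conditioning.** Updates that are affine in $\alpha$ span at most $k$ dimensions at any rank. This covers TriLoRA's linear modulator, Panacea (Zhong et al., 2024) and weight interpolation (Ramé et al., 2023). By Theorem 3, for large $k$ there are IPO instances on which every such model has average excess loss above $\varepsilon_0$.

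**Communication.** Take $k=\lceil C\log d\rceil$, $\kappa=k^2$ and $\varepsilon=\varepsilon_0$. For IPO clients, quantized gradient descent solves any one preference with $d\,\mathrm{polylog}\,d$ bits. By Theorem 2, serving all preferences takes $\Omega(d^2)$ bits. Up to polylogarithmic factors, no protocol improves on having each client upload its entire $d\times d$ matrix.

**Averaged Training and the Pareto Front.** At $\kappa=k^2$ and fixed accuracy, some IPO instances need $2^{\Omega(k)}$ directions for the whole front, although $k^{O(\log^*k)}$ suffice on average. Nearly minimizing the averaged objective therefore does not imply recovering the front.

## 6 RELATED WORK

Federated multi-objective methods such as that of Yang et al. (2023) seek one Pareto-stationary point, and Sampaio (2025) proves oracle lower bounds for finding such a point. For all preferences at once, Kim et al. (2026) construct finite portfolios of policies. Their size bound is exponential in $k$, or polynomial when preferences have bounded support. Dong et al. (2025) learn solution paths in a fixed basis, with explicit rates for one parameter. Our results give matching exponents jointly in $k$, $\kappa$ and $\varepsilon$, and lower bounds for arbitrary encodings.

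The closest mathematics concerns Kolmogorov widths of parametric elliptic equations. Bachmayr & Cohen (2017) obtain upper bounds from polynomial expansions. Cohen et al. (2023) combine these with a geometric partition of the parameters, obtaining contrast-independent bounds that suffer from the curse of dimensionality. The upper bound in Theorem 1 follows their method. The main new ingredients here are the matching lower bound and both halves of Theorem 3.

Switch (a) borrows the subset network of learning graphs (Belovs, 2012), and its square-root saving was suggested by quantum group testing (Belovs, 2015). Counting dimensions through correlations with orthogonal vectors is standard (Barron, 1993; Hsu, 2025). We also use the decomposition of Hoeffding (1948).

## 7 CONCLUSION

We have determined the size of preference-conditioned models up to constants in the exponent. With many clients, the exponent of $k$ is $\sqrt\kappa\log(1/\varepsilon)$ for all preferences and $\log^*k+\log(1/\varepsilon)$ for a uniformly random one. These are worst-case results for log-linear policies, and they do not predict the capacity needed on a particular dataset. Theorem 3 concerns only the IPO loss and does not supply a communication-efficient training protocol. Extending it in these two directions remains open.

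## REFERENCES

Anonymous. FedMOPA: Federated multi-objective preference alignment for large language models. Manuscript under review, n.d.

M. G. Azar et al. A general theoretical paradigm to understand learning from human preferences. In *AISTATS*, 2024.

M. Bachmayr and A. Cohen. Kolmogorov widths and low-rank approximations of parametric elliptic PDEs. *Mathematics of Computation*, 86, 2017.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39, 1993.

A. Belovs. Span programs for functions with constant-sized 1-certificates. In *STOC*, 2012.

A. Belovs. Quantum algorithms for learning symmetric juntas via the adversary bound. *Computational Complexity*, 24, 2015.

S. G. Bobkov. Isoperimetric and analytic inequalities for log-concave probability measures. *Annals of Probability*, 27, 1999.

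A. Cohen, W. Dahmen, M. Dolbeault, and A. Somacal. Reduced order modeling for elliptic problems with high contrast diffusion coefficients. arXiv:2304.10971, 2023.

Q. Dong, P. Grigas, and V. Gupta. Beyond discretization: Learning the optimal solution path. In *AISTATS*, 2025.

W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 1948.

D. Hsu. Dimension lower bounds for linear approaches to function approximation. arXiv:2508.13346, 2025.

C. W. Kim, J. Moondra, R. Nahavandi, A. Perrault, M. Tambe, and S. Gupta. Many preferences, few policies: Compact portfolios for multi-objective LLM alignment. arXiv:2604.04144, 2026.

B. Lin, W. Jiang, Y. Xu, H. Chen, and Y.-C. Chen. PARM: Multi-objective test-time alignment via preference-aware autoregressive reward model. In *ICML*, 2025.

R. Rafailov et al. Direct preference optimization: Your language model is secretly a reward model. In *NeurIPS*, 2023.

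A. Ramé et al. Rewarded soups: Towards Pareto-optimal alignment by interpolating weights fine-tuned on diverse rewards. In *NeurIPS*, 2023.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

P. R. Sampaio. Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550, 2025.

H. Yang, Z. Liu, J. Liu, C. Dong, and M. Momma. Federated multi-objective learning. In *NeurIPS*, 2023.

Y. Zhong et al. Panacea: Pareto alignment via preference adaptation for LLMs. In *NeurIPS*, 2024.

## A APPENDIX

### A.1 PROOF OF LEMMA 1

*Proof.* For IPO clients take $b_i=u$, $\alpha=\lambda$ and $t=1$. Strong convexity gives $|\theta-x(\lambda)|\le\sqrt{2\varepsilon}$.

For DPO clients take $b_i=u/16$. Since $|b_i|_{H_i^{-1}}\le1/16<w(1)$, this is realized by a multiple $\theta_i$ of $H_i^{-1}u$ with $|\theta_i|_{H_i}\le1$.

Write $x=x(\lambda)$, $s_i=t^2|x|_{H_i}^2$ and $Y(t)=\sum_i\lambda_i/w(s_i)$. Because $\sum_i\lambda_i|x|_{H_i}^2\le1$, Eq. (1) gives $4\le Y(t)\le\frac{16}3(1+t)$. Hence $Y(t)=16t$ for some $t\in[\frac14,\frac12]$. For this $t$, set
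$$\alpha_i=\frac{\lambda_i}{w(s_i)Y(t)}\ge\frac{\lambda_i}2 .$$
Then $\nabla F_\alpha(tx)=tu/Y(t)-u/16=0$. The definitions of $\alpha$ and $t$ are invariant under rotation.

Since $\sum_i\lambda_is_i\le\frac14$, the clients with $s_i\le\frac12$ have total $\alpha$-weight at least $\frac14$. Fix such a client, and let $|h|_{H_i}=r:=12\sqrt\varepsilon\le\frac14$. For $\tau\in[0,1]$, the Gaussian variable $a=\langle tx+\tau h,z\rangle$ has variance at most $1$. Therefore
$$\frac{d^2}{d\tau^2}f_i(tx+\tau h)=\mathbb E[\sigma'(a)\langle h,z\rangle^2]\ge\Big(\frac14-\frac3{16}\Big)r^2.$$
The Bregman divergence of $f_i$ from $tx$ to $tx+h$ is thus at least $r^2/32$. It increases along rays and $H_i\succeq I$, so the same bound holds whenever $|h|\ge r$.

The excess loss is the $\alpha$-weighted sum of the clients' divergences. For $|h|\ge r$ it is at least $r^2/128>\varepsilon$. Hence an $\varepsilon$-optimal $\theta$ satisfies $|\theta/t-x|\le4r=48\sqrt\varepsilon$. □

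### A.2 PROOFS OF LEMMAS 2 AND 3

*Proof of Lemma 2.* Work in $\ell^2(\mu)$. Let $P_i$ be the Laplacian of $c_i$, so that $0\preceq P_i\preceq KI$. Put $P^s=\sum_i\lambda^s_iP_i$. The indicators $e_o$ and $e_s$ of the root and the terminals are orthonormal. Define
$$m_s(\tau)=\langle e_s,e^{-\tau P^s}e_o\rangle .$$
This is nonnegative, because the heat semigroup of a graph preserves positivity.

Let $\tau\in[1,2]$ and take $y$ from (S1). The inequality $(1-e^{-a})^2\le a$ gives $|y-e^{-\tau P^s/2}y|\le0.1$. Hence
$$\langle e_o,e^{-\tau P^s}e_o\rangle\ge\frac{\langle y,e^{-\tau P^s/2}e_o\rangle^2}{|y|^2}\ge\frac{0.81}5 .$$
The vector $e^{-\tau P^s}e_o$ has energy at most $\sup_{a\ge0}ae^{-2\tau a}\le\frac14$. By (S2), its values at $o$ and $s$ differ by at most $0.05$. Thus $m_s(\tau)\ge0.1$ on $[1,2]$.

Now take the $\ell$-fold tensor power, with $u=e_o^{\otimes\ell}$. Client $(l,i)$ has the matrix $I+P_i$ acting on factor $l$. One further client has matrix $I$. For a tuple $\mathbf s$ of terminals, give client $(l,i)$ weight $\lambda_i^{s_l}/\ell$, and give the remaining weight to the last client. The solution is
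$$x_{\mathbf s}=\int_0^\infty\ell e^{-\ell\tau}\bigotimes_{l=1}^\ell e^{-\tau P^{s_l}}e_o\,d\tau .$$
It has norm at most $1$. With $e_{\mathbf s}=\bigotimes_le_{s_l}$,
$$\langle x_{\mathbf s},e_{\mathbf s}\rangle\ge10^{-\ell}(e^{-\ell}-e^{-2\ell})\ge2\cdot100^{-\ell}.$$
If $V$ is within $100^{-\ell}$ of every $x_{\mathbf s}$, its orthogonal projection $P_V$ therefore satisfies $|P_Ve_{\mathbf s}|\ge100^{-\ell}$. Hence $\dim V\ge\sum_{\mathbf s}|P_Ve_{\mathbf s}|^2\ge(N/10^4)^\ell$. □

*Proof of Lemma 3(a).* The vertices are the sets $U\subseteq[m]$ with $|U|\le n$. The root is $\emptyset$, and the terminals are the $n$-sets. Put $\omega_0=\omega_n=1$ and $\omega_j=(n\min\{j,n-j\})^{-1/2}$ for $0<j<n$. Then $\sum_j\omega_j\le2+2\sqrt2<5$.

A $j$-set has mass $\omega_j/\binom nj$. For $i\notin U$, family $c_i$ joins $U$ to $U\cup\{i\}$ with conductance $400n^2\min\{\mu_U,\mu_{U\cup\{i\}}\}$. Each family is a matching, so $K=800n^2$ is valid.

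For a terminal $S$, put weight $1/n$ on each $i\in S$. The indicator of $\{U:U\subseteq S\}$ has zero energy and total mass $\sum_j\omega_j$. This proves (S1).

Among the subsets of $S$, the total weighted conductance between levels $j$ and $j+1$ is
$$C_j=400n\min\{(n-j)\omega_j,\ (j+1)\omega_{j+1}\}.$$
Let $\bar y_j$ be the average of $y$ over the $j$-subsets of $S$. Jensen's inequality gives $\mathcal D_S(y)\ge\sum_jC_j(\bar y_j-\bar y_{j+1})^2$. Using $\omega_j=\omega_{n-j}$,
$$\sum_{j=0}^{n-1}\frac1{C_j}\le\frac1{200n}\sum_{j=1}^n\frac1{j\omega_j}\le\frac1{200n}\sum_{j=1}^n\sqrt{\frac nj}\le\frac1{100}.$$
Cauchy–Schwarz now gives (S2). □

*Proof of Lemma 3(b).* Take a complete $p$-ary tree of depth $n$, with its leaves $s\in[p]^n$ as terminals. Subdivide every edge by a midpoint. All vertices other than the root and the leaves have mass $1/(np)$. Let $\Gamma=400n^2$ and $Q=1+100\Gamma$.

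Consider an edge at depth $l$ that leads to a $j$-th child. Its upper half has conductance $\Gamma Q^j$ in family $(l,+)$. Its lower half has conductance $\Gamma Q^{p-j}$ in family $(l,-)$. We may take $K=2np^2\Gamma Q^p\le(2n)^{Cp}$.

For a leaf $s$, give these two families the weights $Q^{-s_l}/(2n)$ and $Q^{s_l-p}/(2n)$. The two halves then have weighted conductances $\frac\Gamma{2n}Q^{j-s_l}$ and $\frac\Gamma{2n}Q^{s_l-j}$. The path to $s$ has resistance $4n^2/\Gamma=1/100$, which proves (S2).

Let $y=1$ on this path and on the midpoints of the edges that leave it with $j>s_l$. Let $y=0$ elsewhere. The support has mass at most $4$. The energy is at most
$$\sum_l\sum_{j\ne s_l}\frac\Gamma{2n}Q^{-|j-s_l|}\le\frac\Gamma{Q-1}=\frac1{100}.$$
This proves (S1). □

### A.3 PROOF OF THEOREM 1

*Proof of the upper bound.* **Step 1: Reference matrices.** We construct a set $\mathcal M$ and a number $R$ such that each $\lambda\in\Delta_{k-1}$ has some $M\in\mathcal M$ with
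$$M\preceq H(\lambda)\preceq RM.\tag2$$
If $k\ge D$, take $\mathcal M=\{I\}$ and $R=\kappa$.

If $k<D$, let $r=2+k/L$ and $R=r+1$. Round $\lambda_i$ up to $\hat\lambda_i=r^{j_i}/(k\kappa)$, with the least possible integer $j_i\ge0$. Then
$$H(\lambda)\preceq H(\hat\lambda)\preceq rH(\lambda)+I\preceq RH(\lambda),$$
so $M=H(\hat\lambda)/R$ satisfies (2). Since $j_i\le1+q+k\lambda_i$, we have $\sum_ij_i\le k(2+q)$. At most $(e(3+q))^k$ matrices arise in this way, and they form $\mathcal M$.

**Step 2: The subspace.** Let $n=\lceil\sqrt R\,L\rceil$. For $M\in\mathcal M$, $i\in[k]$ and multi-indices $\nu$ with $|\nu|\le n$, define
$$v_{M,i,0}=M^{-1}b_i,\qquad v_{M,i,\nu}=\sum_{l:\nu_l>0}M^{-1}H_l\,v_{M,i,\nu-e_l}.\tag3$$
Then $(M^{-1}H(\lambda))^jM^{-1}b_i=\sum_{|\nu|=j}\lambda^\nu v_{M,i,\nu}$. There are $|\mathcal M|\,k\binom{k+n}k$ such vectors. This number is at most $e^{C\Psi}$, because $n=\lceil D\rceil$ in the first case and $n\le2(k+L)$ in the second.

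**Step 3: Accuracy.** Let $\theta^*$ minimize $F_\alpha$, and put $s_i=|\theta^*|_{H_i}^2$. Let $w_i=1$ for IPO and $w_i=w(s_i)$ for DPO. Set $\bar w=\sum_i\alpha_iw_i$, $\lambda_i=\alpha_iw_i/\bar w$ and $b=\sum_i\alpha_ib_i$. Stationarity and, for DPO, concavity of $\psi$ give
$$\theta^*=H(\lambda)^{-1}b/\bar w,\qquad F_\alpha(\theta)-F_\alpha(\theta^*)\le\tfrac{\bar w}2|\theta-\theta^*|_{H(\lambda)}^2 .$$

We claim that $\bar w|\theta^*|_{H(\lambda)}^2=\langle b,\theta^*\rangle\le5/4$ and $1/\bar w\le32$. For IPO this follows from $F_\alpha(\theta^*)\ge0$. For DPO, $\langle b_i,\theta^*\rangle\le\sqrt{s_i}/4$. By (1),
$$\big((2\pi)^{-1/2}-\tfrac14\big)\sum_i\alpha_i\sqrt{s_i}\le F_\alpha(\theta^*)\le F_\alpha(0)=\log2 .$$
Thus $\sum_i\alpha_i\sqrt{s_i}\le5$. Both claims follow, the second from Jensen's inequality and (1). In both models we also get $|\theta^*|\le5$.

Let $1-z\pi(z)$ be the degree-$n$ Chebyshev polynomial for $[1,R]$, normalized to equal $1$ at $0$. Its modulus on $[1,R]$ is at most $2e^{-2n/\sqrt R}\le2\varepsilon^2$. Its roots are at least $1$, so its coefficients have modulus at most $2^n$.

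Take $M$ from (2) and set $\theta=\pi(M^{-1}H(\lambda))M^{-1}b/\bar w$. The matrix $M^{-1}H(\lambda)$ is self-adjoint for the $H(\lambda)$ inner product, with spectrum in $[1,R]$. Hence $|\theta-\theta^*|_{H(\lambda)}\le2\varepsilon^2|\theta^*|_{H(\lambda)}$. So $\theta$ is $\varepsilon/2$-optimal. It is a combination of the vectors (3) with coefficients of modulus at most $32\cdot2^n$. □

*Proof of the lower bound.* Put $\delta=100\sqrt\varepsilon$ and $W=W(k,\kappa,\delta)$. By Lemma 1, it suffices to show $\log W\ge c\Psi$. Let $\ell_0=\lfloor L/20\rfloor$, so that $\delta\le100^{-\ell_0}$.

**Step 1: A bound using only $\kappa\ge3$.** Let $n=\lfloor cL\rfloor\ge3$. Work in $(\mathbb R^{n+1})^{\otimes(k-1)}$, with basis $e_\nu$ for $\nu\in\{0,\dots,n\}^{k-1}$. Let $J_i$ be the adjacency matrix of the path $0,\dots,n$, acting on factor $i$. Take $H_i=2I-J_i/2$ for $i<k$, $H_k=2I$ and $u=e_0$. For $\mu\in\Delta_{k-2}$ and $J(\mu)=\sum_i\mu_iJ_i$,
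$$x(t\mu,1-t)=\tfrac12\sum_{j\ge0}(t/4)^jJ(\mu)^ju .$$

Suppose $V$ is within $\delta$ of all solutions, and let $y\perp V$ be a unit vector. The function $t\mapsto y^\top x(t\mu,1-t)$ is holomorphic and bounded by $2$ on $|t|\le3/2$. It is bounded by $\delta$ on $[0,1]$.

The two-constants theorem (Ransford, 1995, §4.3) bounds this function by $\delta^{\omega(t)}2^{1-\omega(t)}$, where $\omega(t)$ is the harmonic measure of $[0,1]$ in the slit disc. On $|t|\le1$ we have $\omega(t)\ge\gamma$ for an absolute $\gamma>0$. Cauchy's estimate gives
$$\operatorname{dist}(J(\mu)^nu,V)\le4^{n+1}\delta^\gamma .$$

Project onto the span of the $e_\nu$ with $|\nu|=n$. The vector $J(\mu)^nu$ becomes $\sum_{i_1,\dots,i_n}\mu_{i_1}\cdots\mu_{i_n}e_{\nu(i)}$, where $\nu(i)$ counts the occurrences of each index. By polarization, each such $e_\nu$ is a linear combination of values of this polynomial on the simplex. The absolute coefficients sum to at most $2^nn^n/n!\le6^n$.

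For small enough $c$, each such $e_\nu$ is therefore within $1/2$ of the projection of $V$. Hence $\dim V\ge\frac34\binom{n+k-2}n$, which gives
$$\log W\ge c\min\{k,L\}\log(2+k/L+L/k).\tag4$$

**Step 2: Switch (a).** We show that
$$\log W\ge c\min\{k,D\}\log(2+k/D).\tag5$$
If $k<10^8L$ or $\kappa<801$, this follows from (4). Otherwise take
$$\ell=\ell_0,\qquad m=\lfloor(k-1)/\ell\rfloor,\qquad n=\min\Big\{\lfloor m/2\rfloor,\big\lfloor\sqrt{(\kappa-1)/800}\big\rfloor\Big\}.$$
Since $\binom mn\ge m\ge10^8$, Lemmas 2 and 3(a) give $\log W\ge\frac12\ell n\log(m/n)$. Here $\ell n\ge c\min\{k,D\}$ and $m/n\ge\max\{2,ck/D\}$. This proves (5) and settles the case $k\ge D$.

**Step 3: Switch (b).** Let $k<D$. Eqs. (4) and (5) give $\log W\ge ck\log(2+L/k)$. It remains to show $\log W\ge ck\log q$ when $q$ exceeds a large absolute constant.

Take $\ell=\min\{\ell_0,\lfloor(k-1)/2\rfloor\}$ and $n=\lfloor(k-1)/(2\ell)\rfloor$. Then $n\ell\ge(k-1)/4$ and $n\le C(2+k/L)$. We may therefore choose $p=\lfloor cq\rfloor\ge10^8$ with $1+(2n)^{Cp}\le\kappa$. Lemmas 2 and 3(b) give $W\ge p^{n\ell/2}$, as required. □

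### A.4 PROOF OF THEOREM 2

*Proof of the lower bound.* Keep $\delta$ and $W$ from A.3, and put $m=\min\{W,\lfloor d/2\rfloor\}$. In a system attaining $W$, greedily choose solutions $x_1,\dots,x_m$ with
$$\operatorname{dist}\big(x_j,\operatorname{span}(x_1,\dots,x_{j-1})\big)>\delta .$$
Compress the $H_i$ to the span of these vectors, and project $u$ onto it. This preserves the $m$ solutions. Extend the matrices by the identity to $\mathbb R^d$. Rotate the system by a uniformly random orthogonal matrix $O$, and apply Lemma 1.

Fix the shared randomness and one bit string. The pairs $(\alpha,t)$ of Lemma 1 do not depend on $O$. So the decoder determines fixed points $z_1,\dots,z_m$ such that this string can succeed only if $|Ox_j-z_j|\le\delta/2$ for all $j$.

Given $Ox_1,\dots,Ox_{j-1}$, the point $Ox_j$ is uniform on a sphere of radius greater than $\delta$, in an affine space of dimension at least $d/2$. A ball of radius $\delta/2$ meets this sphere in a cap of angular radius at most $\pi/6$. A uniform unit vector in $\mathbb R^n$ has first coordinate at least $a$ with probability at most $e^{-na^2/2}$ (Ball, 1997, Lemma 2.2). Hence the cap has probability at most $e^{-3d/16}$.

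A union bound over strings gives $\frac12\le2^{B+1}e^{-3md/16}$. For $d\ge30$ this implies $B\ge md/5$. □

*Proof of the upper bound.* Call a number *moderate* if its modulus is at most $\exp(e^{C\Psi})$. The quantities $k$, $L$, $\log\kappa$ and the degree $n$ used in (3) are all at most $e^{C\Psi}$. Each level of (3) multiplies norms and errors by at most $k\kappa R$. Thus the norms, the total error amplification and the coefficient bound $32\cdot2^n$ are moderate.

For a sufficiently large moderate $X$, a vector of moderate norm can be sent to accuracy $1/X$ in $O(d\log X)$ bits, by the volume bound for nets. Multiplication by $H_l$ takes one exchange with client $l$. Each $M\ne I$ is a positive combination of the $H_l$ and has condition number at most $\kappa$. Gradient descent therefore applies $M^{-1}$ in $O(\kappa\log X)$ rounds. The iteration is a contraction, so the rounding errors add up to a moderate multiple of $1/X$.

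In this way the server computes approximations $\tilde v$ to all the vectors (3), using $\kappa d\,e^{C\Psi}$ bits. It broadcasts them. The clients return all the numbers $\tilde v^\top H_i\tilde v'$ and $\langle b_i,\tilde v\rangle$ to accuracy $1/X$. The stored data occupy $d\,e^{C\Psi}$ bits.

Consider the combinations of the $\tilde v$ with coefficients of modulus at most $32\cdot2^n$. For large enough moderate $X$, they include a $3\varepsilon/4$-optimal point for every $\alpha$. Since $\psi$ is Lipschitz, the stored data determine $F_\alpha$ on them to within $\varepsilon/8$. The decoder minimizes this estimate and obtains an $\varepsilon$-optimal point.

Alternatively, the clients send $H_i$ and $b_i$ entrywise to accuracy $c\varepsilon/d$, and the decoder minimizes over $|\theta|\le5$. This takes $Ckd^2\log(d\kappa/\varepsilon)$ bits. □

### A.5 PROOF OF THEOREM 3: UPPER BOUND

Let $g_1,\dots,g_k$ be independent standard exponentials. Then $g/\sum_ig_i$ is uniform on the simplex and independent of $\sum_ig_i$. Extending $e_V$ homogeneously, we get
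$$\mathbb E\,e_V(\alpha)=\tfrac1k\mathbb E\,e_V(g).\tag6$$

Put $\eta=c_0\varepsilon/\log^*k$, for a small absolute constant $c_0$. Let $a_0$ be the largest integer power of $e^\eta$ not exceeding $\varepsilon^2/(4k)$. Split $[a_0,1/a_0)$ into *cells* $[e^{j\eta},e^{(j+1)\eta})$. Their number is $J=O(\eta^{-1}\log k)$.

For an integer power $a\in[a_0,\eta]$ of $e^\eta$, let $\nu_a$ be the exponential law conditioned on $[a,1/a_0)$, and put $\Lambda=\log(1/a)$. This law has density at most $2e^{-g}$. Under it, $\mathbb Eg\le2$ and $\mathbb Eg^{-1}\le4\Lambda$.

A *problem* consists of affine maps $\rho_0,\dots,\rho_k$ from a finite-dimensional space $X$ to Euclidean spaces. The cost of $x\in X$ is $\sum_{i=0}^kg_i|\rho_i(x)|^2$, where $g_0=1$ and the other weights are independent with law $\nu_a$. Let $A_i$ be the linear part of $\rho_i$. After restricting to a complement of their common kernel, we may assume that the minimizer $x(g)$ is unique. Write
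$$r_i=\rho_i(x(g)),\qquad \mathcal E_i=\mathbb E\,g_i|r_i|^2,\qquad \mathcal E=\sum_{i=0}^k\mathcal E_i.$$
A subspace is *$t$-good* if the expected minimum cost over it is at most $t\mathcal E$.

**Lemma 4** (Few Scales). *Every problem has a $(1+C\eta)$-good subspace of dimension at most $(1+kJ)^{C\log(\Lambda/\eta)}$.*

*Proof.* **Step 1: Analyticity.** View $G=(\sqrt{g_i}\,r_i)_{i=0}^k$ as a function of $(\log g_1,\dots,\log g_k)$. Replace $g_i$ by $g_i'=g_ie^{\zeta_i}$, with complex $|\zeta_i|\le1$ and $\zeta_0=0$. The matrix $\sum_ig_i'A_i^\top A_i$ has positive definite real part. So the normal equations $\sum_ig_i'A_i^\top\rho_i(x')=0$ have a solution $x'$ that is holomorphic in $\zeta$.

Let $r_i'=\rho_i(x')$. Pairing the normal equations with $\overline{x'}-x(g)$ gives $\sum_ig_i'|r_i'|^2=\sum_ig_i'\,r_i^\top r_i'$. Taking real parts and applying Cauchy–Schwarz,
$$\sum_i|g_i'||r_i'|^2\le\frac e{\cos^21}\sum_ig_i|r_i|^2\le10|G|^2 .$$
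Parseval's identity on the torus $|\zeta_i|=1$ now gives $\sum_{S\subseteq[k]}|\partial_SG|^2\le10|G|^2$. Here $\partial_S$ differentiates once in each $\log g_i$ with $i\in S$.

**Step 2: Decay of interactions.** Let $\mathbb E_i$ average over $g_i$. The Hoeffding components $G_T=\prod_{i\in T}(1-\mathbb E_i)\prod_{i\notin T}\mathbb E_i\,G$, for $T\subseteq[k]$, are orthogonal and sum to $G$.

A log-concave law on $\mathbb R$ with variance $v$ satisfies $\operatorname{Var}\varphi\le12v\,\mathbb E(\varphi')^2$ (Bobkov, 1999). The law of $\log g_i$ is log-concave with bounded variance, so it has an absolute Poincaré constant $C_1$. Applying the inequality in each coordinate of $S$ gives
$$\sum_{T\supseteq S}\mathbb E|G_T|^2\le C_1^{|S|}\,\mathbb E|\partial_SG|^2 .$$
Divide by $C_1^{|S|}$ and sum over $S$. This gives $\sum_T(1+1/C_1)^{|T|}\mathbb E|G_T|^2\le10\mathcal E$. Hence
$$\sum_{|T|\ge n}\mathbb E|G_T|^2\le10e^{-cn}\mathcal E.\tag7$$

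**Step 3: Truncation.** Let $x^{\le n}$ be the sum of the Hoeffding components of $x(g)$ with $|T|\le n$. For $i\ge1$, let $\Pi^i_{=n}$ and $\Pi^i_{>n}$ select the components with $|T\setminus\{i\}|=n$ and $|T\setminus\{i\}|>n$. Then
$$r_i-\rho_i(x^{\le n})=\Pi^i_{>n}r_i+(1-\mathbb E_i)\Pi^i_{=n}r_i .$$
Both projections commute with multiplication by $\sqrt{g_i}$. By Cauchy–Schwarz, the operator $\mathbb E_i$ has norm at most $(\mathbb Eg\,\mathbb Eg^{-1})^{1/2}\le\sqrt{8\Lambda}$ for the norm $(\mathbb E\,g_i|\cdot|^2)^{1/2}$. For $i=0$, the error is simply the tail of $r_0$. By (7),
$$\sum_i\mathbb E\,g_i|r_i-\rho_i(x^{\le n})|^2\le C\Lambda e^{-cn}\mathcal E\le\eta^2\mathcal E$$
for $n=\lceil C\log(\Lambda/\eta)\rceil$. So $x^{\le n}$ has expected cost at most $(1+\eta)^2\mathcal E$.

Finally, take the conditional expectation of $x^{\le n}$ given the cells containing the weights. By Jensen's inequality, the expected cost grows by a factor at most $e^\eta$. The result is a sum of functions of at most $n$ cell labels each. Its values span at most $\sum_{j\le n}\binom kjJ^j\le(1+kJ)^n$ dimensions. □

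**Lemma 5** (Scale Shifting). *Consider a problem with law $\nu_a$ and $\Lambda\ge\eta^{-5}$. There is a new problem with law $\nu_\beta$, where $\log(1/\beta)\le C\eta^{-2}\log^2\Lambda$, with the following property. Any $t$-good subspace of dimension $N$ for the new problem yields a $(1+C\eta)t$-good subspace of dimension at most $(1+kJ)N$ for the original one.*

*Proof.* **Step 1: A band of low cost.** Let $R$ be the least integer power of $e^\eta$ with $R\ge\Lambda/\eta$, and let $T=\lceil\eta^{-2}\log R\rceil$. Among the disjoint intervals $[R^{-j-1},R^{-j})$, $1\le j\le T$, choose $B=[\beta/R,\beta)$ with
$$\sum_{i\ge1}\mathbb E\big[g_i|r_i|^2\mathbf 1(g_i\in B)\big]\le\mathcal E/T.\tag8$$
Then $\beta\le\eta^6$ and $\log(R/\beta)\le C\eta^{-2}\log^2\Lambda<\Lambda$.

**Step 2: The new problem.** Draw $\gamma\sim\nu_a^k$ and $h\sim\nu_\beta^k$ independently. Set $g_i=\gamma_i$ if $\gamma_i<\beta$, and $g_i=h_i$ otherwise. Then $g\sim\nu_a^k$ and $g_i\le h_i$.

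Let $\omega_i$ be the cell containing $\gamma_i$ if $\gamma_i<\beta$, and let $\omega_i=0$ otherwise. Put $p_I=\Pr(\omega_i=I)$, so that $p_0\ge1-2\beta$. For a tuple $y=(y_0,(y_{iI}))$ of vectors in $X$, define
$$x_y=y_0+\sum_{i=1}^k\sum_{I\ne0}\mathbf 1(\omega_i=I)\,y_{iI}.$$
The cost of $x_y$, averaged over $\gamma$, has the form $q_0(y)+\sum_{i\ge1}h_iq_i(y)$. Each $q_i$ is a nonnegative quadratic, and hence the squared norm of an affine map. This is the new problem.

The entries of the tuples in an $N$-dimensional subspace span at most $(1+kJ)N$ dimensions in $X$. This span contains all the corresponding $x_y$. It therefore suffices to find $y(h)$ such that $x_{y(h)}$ has expected cost at most $(1+C\eta)\mathcal E$.

**Step 3: The shifted solution.** Let $\bar x=\mathbb E[x(g)\mid h]$ and $m_{iI}=\mathbb E[x(g)\mid h,\omega_i=I]$. Let $\mathcal I$ be the set of cells in $[a,\beta/R)$. For $I\in\mathcal I$, the interval $RI$ is a cell below $\beta$. A change of variables gives
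$$\pi_I:=p_I/p_{RI}\le e^\beta/R.$$
Define
$$x'=\bar x+\sum_{l=1}^k\varphi_l,\qquad \varphi_l=\sum_{I\in\mathcal I}\big(\pi_I\mathbf 1(\omega_l=RI)-p_I\big)(m_{lI}-m_{l0}).$$
This has the form $x_{y(h)}$. Given $h$, the $\varphi_l$ are independent and centered. For $i\ge1$, it follows that
$$\mathbb E\,g_i|\rho_i(x')|^2=\mathbb E\,g_i|\rho_i(\bar x+\varphi_i)|^2+\sum_{l\ne i}\mathbb E\,g_i|A_i\varphi_l|^2.\tag9$$

We will use the next estimate twice. Let $\mathbb E_{\gamma_i}$ average over $\gamma_i$ alone, and let $U\subseteq[a,\beta)$. The variable $r_i\mathbf 1(\gamma_i\in U)$ does not depend on $h_i$. Cauchy–Schwarz and $\mathbb Eh_i\le2$ give
$$\mathbb E\,h_i\big|\mathbb E_{\gamma_i}[r_i\mathbf 1(\gamma_i\in U)]\big|^2\le2\int_U\frac{d\nu_a(s)}s\cdot\mathbb E\big[g_i|r_i|^2\mathbf 1(g_i\in U)\big].\tag{10}$$

**Step 4: The sum in (9).** Write $\operatorname{Var}$ for the expected squared distance from the mean. Then
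$$\mathbb E\big[|A_i\varphi_l|^2\mid h\big]\le\frac{e^\beta}R\sum_{I\in\mathcal I}p_I|A_i(m_{lI}-m_{l0})|^2\le\frac2R\operatorname{Var}\big(\rho_i(m_{l\omega_l})\mid h\big).$$
The second inequality holds because a variable taking the value $v_I$ with probability $p_I$ has variance at least $p_0\sum_Ip_I|v_I-v_0|^2$.

For $l\ne i$, the vector $\rho_i(m_{l\omega_l})$ is the conditional expectation of $\mathbb E_{\gamma_i}r_i$ given $(h,\omega_l)$. Given $h$, the centered versions of these vectors are orthogonal. Bessel's inequality and $g_i\le h_i$ bound the sum in (9) by $\frac2R\mathbb E\,h_i|\mathbb E_{\gamma_i}r_i|^2$.

Split $r_i$ according to whether $\gamma_i<\beta$. Apply (10) to the first part, and Jensen's inequality to the second, where $h_i=g_i$. This gives $\mathbb E\,h_i|\mathbb E_{\gamma_i}r_i|^2\le C\Lambda\mathcal E_i$. So the sum in (9) is at most $C\eta\mathcal E_i$.

For $i=0$, the same variance bound and Bessel's inequality, applied to $r_0$, give $\mathbb E|\rho_0(x')|^2\le(1+2/R)\mathcal E_0$.

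**Step 5: The first term in (9).** Put $r_{iI}=\rho_i(m_{iI})$. Using $\rho_i(\bar x)=\sum_Ip_Ir_{iI}$, we can write $\rho_i(\bar x+\varphi_i)=U_i+U_i'+\chi_ir_{i0}$, where
$$U_i=\mathbf 1(\omega_i=0)\,r_{i0}+\sum_{I\in\mathcal I}\pi_I\mathbf 1(\omega_i=RI)\,r_{iI},\qquad U_i'=\sum_{I\subseteq B}p_Ir_{iI},$$
$$\chi_i=\mathbf 1(\omega_i\ne0)-\nu_a(B)-\sum_{I\in\mathcal I}\pi_I\mathbf 1(\omega_i=RI).$$
We bound the three pieces separately.

- The events in $U_i$ are disjoint, and $\pi_I^2\,p_{RI}\sup(RI)\le e^{\beta+\eta}p_I\inf I$. Jensen's inequality gives $\mathbb E\,g_i|U_i|^2\le e^{\beta+\eta}\mathcal E_i$.
- We have $U_i'=\mathbb E[r_i\mathbf 1(\gamma_i\in B)\mid h]$. Jensen's inequality, (10) and (8) give $\sum_i\mathbb E\,g_i|U_i'|^2\le4(\log R)\mathcal E/T\le4\eta^2\mathcal E$.
- The variable $\chi_i$ is independent of $h$, and $\mathbb E\chi_i^2\le C\beta$. Since $p_0\,\mathbb E\,h_i|r_{i0}|^2\le\mathcal E_i$, we get $\mathbb E\,g_i|\chi_ir_{i0}|^2\le C\beta\mathcal E_i$.

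By the triangle inequality for the norm $(\sum_{i\ge1}\mathbb E\,g_i|\cdot|^2)^{1/2}$, the first terms in (9) sum to at most $\sum_{i\ge1}\mathcal E_i+C\eta\mathcal E$. Together with Step 4, this shows that $x'$ has expected cost at most $(1+C\eta)\mathcal E$. □

*Proof of the upper bound.* Write $f_i=|\rho_i|^2$, take $\rho_0=0$, and start from $a=a_0$. Apply Lemma 5 while $\Lambda\ge\eta^{-5}$.

If $\log\Lambda\le1/\eta$, the new value of $\Lambda$ is at most $C\eta^{-4}<\eta^{-5}$, and the process stops. Otherwise the new value is at most $\log^5\Lambda$. For small $\eta$, this means that $\Lambda^{1/6}$ is replaced by at most its logarithm. There are thus at most $\log^*k+1$ steps.

Finish with Lemma 4. For small $c_0$ we have $(1+C\eta)^{\log^*k+2}\le1+\varepsilon$. We obtain a $(1+\varepsilon)$-good subspace $V$ with
$$\dim V\le(1+kJ)^{\log^*k+C\log(1/\eta)}.\tag{11}$$

It remains to remove the conditioning. Since $f_i(0)=\frac12$, both the minimum cost and $e_V(g)$ are at most $\frac12\sum_ig_i$. The event that all weights lie in $[a_0,1/a_0)$ therefore contributes at most $\varepsilon/2$ to (6). Its complement has probability at most $2ka_0$. By Cauchy–Schwarz, the complement contributes at most $\sqrt{ka_0}\le\varepsilon/2$.

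Finally, $\log(1/\eta)=L+\log\log^*k+O(1)$. Also $1+kJ\le k^C$ when $k\ge1/\varepsilon$, and $1+kJ=k^{1+o(1)}$ for fixed $\varepsilon$. Both upper bounds follow from (11). □

### A.6 PROOF OF THEOREM 3: LOWER BOUND

*Proof.* We use (6), with unconditioned exponential weights. Note that $k\ge1/\varepsilon_0$ is large. For an integer $n$, form $n$ groups of $K=\lfloor k/(2n)\rfloor$ clients, with weights $g_{l,j}$ for $l\in[n]$ and $j\in[K]$. Call the remaining clients *target clients*. Let $\bar g$ be their total weight divided by $k$. By Chebyshev's inequality, $\Pr(\frac14\le\bar g\le2)\ge0.9$.

The parameter is a function $\xi:[K]^n\to\mathbb R$. Write $\langle\cdot\rangle$ for the average over $[K]^n$, and use the inner product $\langle\xi\xi'\rangle$. Regard $g_l$ as the function $(j_1,\dots,j_n)\mapsto g_{l,j_l}$. Define
$$u_l=\prod_{m\le l}(1-g_m),\qquad u_0=1,\qquad u=u_n .$$
The entries of $u$ are orthonormal random variables, independent of $\bar g$. Hence, for any fixed subspace $V$,
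$$\mathbb E|u|^2=1,\qquad \mathbb E|P_Vu|^2=\dim V/K^n.\tag{12}$$
In both constructions below, the losses are IPO losses up to additive constants, and $V$ is any subspace with $\mathbb E\,e_V(\alpha)\le\varepsilon$.

**The term $\log(1/\varepsilon)$.** Let $n=\lfloor L/10\rfloor$. Target clients have loss $\frac12\langle(\xi-1)^2\rangle$. Client $(l,j)$ has loss $\frac K2\langle\mathbf 1(j_l=j)\,\xi^2\rangle$. The optimum is
$$\xi^*=\Big(1+\frac K{k\bar g}\sum_lg_l\Big)^{-1},\qquad |\xi^*|\le1 .$$
Condition on $\bar g\in[\frac14,2]$, and put $s=\tau K/(k\bar g)$. Since $\mathbb E[(1-g)e^{-sg}]=s/(1+s)^2$,
$$\mathbb E\big[\langle\xi^*u\rangle\mid\bar g\big]=\int_0^\infty e^{-\tau}\Big(\frac s{(1+s)^2}\Big)^nd\tau\ge(e^{-n}-e^{-2n})11^{-n}\ge50^{-n}.$$
Here we used $s\in[\frac18,4]$ for $\tau\in[n,2n]$.

On the conditioning event, $e_V(g)/k\ge\frac18\operatorname{dist}(\xi^*,V)^2$. The conditional mean of this squared distance is therefore at most $16\varepsilon$. By (12),
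$$50^{-n}\le\sqrt{\dim V/K^n}+4\sqrt\varepsilon .$$
Since $4\sqrt\varepsilon\le\frac1250^{-n}$ and $n\le\log k$, we get $\dim V\ge(K/10^4)^n\ge k^{cL}$.

**The term $\log^*k$.** The preceding bound covers bounded $\log^*k$, so we may take $k$ as large as needed. Define $T_0=10^5n^2$ and $T_l=\exp(T_{l-1}^2)$. Let $n$ be the largest integer with $T_n\le\sqrt k$. Since $3T_l^2\le\exp(3T_{l-1}^2)$, we have $n=(1-o(1))\log^*k$. By induction, $T_0T_1\cdots T_{l-1}\le T_{l-1}^2$.

Let $\xi_l$ be the average of $\xi$ over the coordinates $j_{l+1},\dots,j_n$. Thus $\xi_0=\langle\xi\rangle$ and $\xi_n=\xi$. Target clients have loss $\frac12(\xi_0-1)^2$. Client $(l,j)$ has loss $5nk\langle\mathbf 1(j_l=j)\,\xi_l^2\rangle$. The weighted loss, multiplied by $2/k$, is
$$\Phi(\xi)=\bar g(\xi_0-1)^2+10n\sum_{l=1}^n\langle g_l\xi_l^2\rangle .$$

We first show that the optimum is small. Put
$$\Lambda_l=\mathbb E\frac1{g+1/T_l}\ge\frac{T_{l-1}^2}e,\qquad \phi_l(g)=\frac1{\Lambda_l(g+1/T_l)}.$$
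Then $\mathbb E\phi_l=1$, $\mathbb E\phi_l^2\le T_l$ and $\mathbb E\,g\phi_l^2\le1/\Lambda_l$. Take $\xi=\prod_l\phi_l(g_l)$. The averages $\langle\phi_l(g_l)\rangle$ are independent, with mean $1$ and second moment at most $1+T_n/K$. For large $k$, it follows that
$$\mathbb E(\xi_0-1)^2\le e^{nT_n/K}-1\le10^{-3},\qquad \mathbb E\langle g_l\xi_l^2\rangle\le\frac{2T_1\cdots T_{l-1}}{\Lambda_l}\le\frac{2e}{T_0}.$$
Hence $\mathbb E\min\Phi\le2\cdot10^{-3}$.

Now let $\xi$ minimize $\Phi$ over $V$. Then $\mathbb E\Phi(\xi)\le2\cdot10^{-3}+2\varepsilon\le4\cdot10^{-3}$. Also $\mathbb E\langle g_lu_{l-1}^2\rangle=1$. So each of the following four events has probability at least $0.9$:
$$\Phi(\xi)\le0.04,\qquad \bar g\ge\tfrac14,\qquad \sum_l\langle g_lu_{l-1}^2\rangle\le10n,\qquad \min_jg_{n,j}\ge\tfrac1{10K}.$$
On their intersection, $\xi_0\ge0.6$ and $|\xi|^2\le K$. The difference $u_l-u_{l-1}=-g_lu_{l-1}$ depends only on $j_1,\dots,j_l$. By telescoping and Cauchy–Schwarz,
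$$|\langle\xi u\rangle-\xi_0|=\Big|\sum_l\langle g_l\xi_lu_{l-1}\rangle\Big|\le\Big(\frac{0.04}{10n}\Big)^{1/2}(10n)^{1/2}=0.2 .$$
Thus $\langle\xi u\rangle\ge0.4$. Since $\xi\in V$, we have $|P_Vu|^2\ge0.16/K$ with probability at least $0.6$. By (12),
$$\dim V\ge0.09\,K^{n-1}=k^{(1-o(1))\log^*k}.$$
The larger of the two lower bounds gives the theorem. □
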